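\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bX}{\mathbb X}
\newcommand{\bU}{\mathbb U}
\newcommand{\bV}{\mathbb V}
\newcommand{\bH}{\mathbb H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{EDMD-based MPC for analytic systems with an order-optimal number of non-adaptive samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Extended dynamic mode decomposition (EDMD) turns samples of a nonlinear system into a prediction model for model predictive control (MPC). Bold, Gr\"une, Schaller and Worthmann proved practical stability of the resulting closed loop if the dictionary is Koopman invariant. We remove this hypothesis for analytic, locally cost controllable control-affine systems on convex compact sets in $\R^n$. We keep their estimator and their exact samples of the vector fields, use monomials as observables, and tighten the state constraints along the horizon. The sampling period has to lie below a threshold that is independent of the desired accuracy. On a box, $O(c^n)$ suitably placed samples then yield exponential stability, constraint satisfaction and nearly optimal cost for all states that can be steered to the origin at cost at most $c$ with a fixed constraint margin. Independent Chebyshev samples need an additional logarithmic factor. We also prove that, in the worst case, every controller whose sample points are chosen before the measurements needs $\Omega(c^n)$ samples, even if it continues to learn in closed loop.

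\section{Introduction}

Model predictive control (MPC; \cite{GP17}) generates a feedback law by repeatedly minimizing a finite-horizon cost along the predictions of a model. If this model is learned, the number of samples needed for stability becomes a central question. A common way to learn it is extended dynamic mode decomposition (EDMD; \cite{WKR15}), a regression method for the Koopman operator or its generator on a finite dictionary of observables. For control-affine systems, the generator version leads to bilinear surrogates \cite{POR20,NPPSW23}.

Bold, Gr\"une, Schaller and Worthmann \cite[Theorem~10]{BGSW25} proved practical asymptotic stability of MPC without terminal conditions for this surrogate. They assume that the dictionary is Koopman invariant, that the system is cost controllable, and that the optimal predictions stay away from the boundary of the state constraints. Invariance is restrictive. For instance, it fails for the van der Pol oscillator simulated in \cite{BGSW25}.

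Later work replaced the surrogate by kernel EDMD, which needs no invariant dictionary \cite{BPSW25,BSSW25}. Schimperna et al.\ \cite{SWSBM26} obtained asymptotic stability from proportional error bounds, and Moldenhauer et al.\ \cite{MWPNG26} obtained exponential stability and suboptimality estimates uniformly in the horizon. These two papers impose input constraints only. State constraints are treated with terminal conditions in \cite{SBKWM25,HS26}. The model error tolerated in \cite{BGSW25,SWSBM26,MWPNG26} is, in general, exponentially small in the horizon or in the cost controllability constant. Since the kernel error bounds are algebraic in the fill distance, the resulting sufficient amount of data is exponential in these quantities.

Faster approximation is known for analytic dynamics. Truncated Carleman linearizations of a known vector field converge exponentially for short times \cite{FP17,AZSM22}. Data-driven results include \cite{Ish24,MM24} and the super-polynomial $L^2$-bounds for polynomial EDMD in \cite{FMBB26}. The surrogate of \cite{BGSW25}, however, is the exponential of an estimated generator, and convergent generator estimates need not generate uniformly bounded semigroups \cite{CGLFMD26}. Concerning necessary amounts of data, we refer to \cite{TZMMP22} for linear systems and to \cite{KM26} for Lyapunov-based control. We are not aware of matching upper and lower bounds for EDMD-based MPC.

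This paper has three contributions. The first is a pointwise proportional error bound for the surrogate of \cite{BGSW25} that decays exponentially in the degree of a monomial dictionary. It holds without invariance, for analytic vector fields on a convex compact set and for all sampling periods below a fixed threshold. The second is the main result, Theorem~\ref{thm:main}. If the system is also locally cost controllable, MPC with tightened constraints exponentially stabilizes all states of optimal cost at most $c$, where the cost is taken with a fixed constraint margin. The amount of data is polynomial in $c$, and it is $O(c^n)$ on a box in $\R^n$. The state constraints may be active, and the same data work for all sufficiently long horizons. The third is Theorem~\ref{thm:lower}, which shows that no controller with non-adaptively chosen sample points improves on the order $c^n$ in the worst case. In contrast to the kernel results, ours do not cover vector fields of finite smoothness.

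Section~\ref{sec:edmd} describes the surrogate. Section~\ref{sec:error} contains the MPC scheme, the error bound and the control objective. Stability is proved in Section~\ref{sec:stab} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes the paper.

\medskip
\noindent\textbf{Notation}: We write $[a:b]=[a,b]\cap\mathbb Z$, $e_i$ for the standard unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm on the state constraint set $\bX$. With the state weight $Q$ of the stage cost, $|x|_Q=(x^\top Qx)^{1/2}$ and $\calB_a=\{x:|x|_Q\le a\}$. Further, $\bX\ominus\calB_a=\{x:x+\calB_a\subset\bX\}$ and $\Omega_a=\{z\in\bC^n:\operatorname{dist}(z,\bX)<a\}$. The polynomials of total degree at most $k$ form the space $\bV_k$. The value of a constant $C$ may change from line to line.

\section{Koopman-based surrogates with polynomial dictionaries}\label{sec:edmd}

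This section recalls the estimator of \cite{BGSW25} and writes it as an operator on polynomials. Let $\bX\subset\R^n$ be convex and compact and let $\bU\subset\R^m$ be compact, both with the origin in the interior. Consider
\begin{equation}\label{eq:ode}
\dot x=g^u(x):=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad g_0(0)=0.
\end{equation}
For a constant control $u$, the Koopman generator is $\calL^u\varphi=g^u\cdot\nabla\varphi$.

Fix a degree $p\ge1$, and let $\Psi=(1,x_1,\dots,x_n,\dots)^\top$ list the monomials in $\bV_p$. The data are the exact values of $g_0,\dots,g_m$ at points $x^1,\dots,x^d\in\bX$. For $v\in\{0,e_1,\dots,e_m\}$, the matrix $\calL_d^v$ is computed from
\[
\min_{L}\ \sum_{j=1}^d\big\|L\Psi(x^j)-(\calL^v\Psi)(x^j)\big\|^2 .
\]
As in \cite{BGSW25}, the first column of $\calL_d^0$ is required to vanish. We set it to zero after the regression. Given a sampling period $\Delta t>0$, the surrogate is
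\begin{equation}\label{eq:surrogate}
f^\eps(x,u)=P_xe^{\Delta t\calL_d^u}\Psi(x),\qquad
\calL_d^u=\calL_d^0+\sum_{i=1}^m u_i(\calL_d^{e_i}-\calL_d^0),
\end{equation}
where $P_x$ selects the entries belonging to $x_1,\dots,x_n$.

Let $\|F\|_d^2=\frac1d\sum_j|F(x^j)|^2$. Our condition on the data will make this a norm on $\bV_p$. Let $\Pi F$ be the best approximation of $F$ from $\bV_p$ with respect to $\|\cdot\|_d$. The rows of the regression matrix are the coefficients of the polynomials $\Pi\calL^v\Psi$, and deleting the first column subtracts their values at the origin. Hence $\calL_d^u\Psi=A^u\Psi$ holds entrywise for the operator
\begin{equation}\label{eq:A}
A^u:\bV_p\to\bV_p,\qquad A^uq=\Pi\calL^uq-\Big(1-\sum_{i=1}^m u_i\Big)(\Pi\calL^0q)(0).
\end{equation}
In particular, the $j$-th component of $f^\eps(\cdot,u)$ is the polynomial $e^{\Delta tA^u}x_j$.

\section{Proportional error bound without invariance and problem formulation}\label{sec:error}

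Let $f(x,u)$ be the solution of \eqref{eq:ode} at time $\Delta t$ with initial value $x$ and constant control $u$. The plant is $x^+=f(x,u)$, and the stage cost is
\[
\ell(x,u)=x^\top Qx+u^\top Ru
\]
with symmetric positive definite $Q$ and $R$. State constraints are imposed at the sampling instants. For a margin $\eta>0$, we use the nested sets
\[
\bX_k=\bX\ominus\calB_{(1-2^{-k})\eta},\qquad k\in\mathbb N_0 .
\]

\begin{algorithm}[EDMD-based MPC with horizon $N$]\label{alg:mpc}
Repeat the following steps.
\begin{enumerate}
\item[(1)] Let $x$ be the current state of the plant.
\item[(2)] Minimize $\sum_{k=0}^{N-1}\ell(y_k,v_k)$ over $v_0,\dots,v_{N-1}\in\bU$ subject to $y_0=x$ and $y_{k+1}=f^\eps(y_k,v_k)\in\bX_{k+1}$, $k\in[0:N-1]$.
\item[(3)] Apply the first control $v_0$ of a minimizer to the plant.
\end{enumerate}
\end{algorithm}

The optimal value in Step~(2) is denoted by $V_N^\eps(x)$. By compactness, it is attained whenever the problem is feasible. The scheme differs from that of \cite{BGSW25} only in that the tightening depends on $k$. Such tightenings are standard in robust MPC \cite{LAC02,GMTT07,KMA18}.

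\subsection{Exponential error bound for sampled-data systems}

The following assumption takes the place of invariance.

\begin{assumption}[Analyticity]\label{ass:an}
There are $r,G>0$ such that all components of $g_0,\dots,g_m$ are holomorphic on $\Omega_r$ and bounded there by $G$.
\end{assumption}

Such constants exist whenever the vector fields are real analytic near $\bX$. An example is the van der Pol oscillator $\dot x_1=x_2$, $\dot x_2=\mu(1-x_1^2)x_2-x_1+u$ with $\mu\neq0$. Here $(\calL^0)^kx_2$ has the leading term $(-\mu x_1^2)^kx_2$, so no finite-dimensional space containing $x_2$ is invariant under $\calL^0$.

We consider two sampling measures $\nu$, each with an exponent $\beta$:
\begin{itemize}
\item[(U)] $\nu$ is the uniform distribution on $\bX$, and $\beta=2n$.
\item[(C)] $\bX$ is a box, $\nu$ is the product of the Chebyshev (arcsine) distributions on its sides, and $\beta=n$.
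\end{itemize}
Let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $\bH_k$ be the orthogonal complement of $\bV_{k-1}$ in $\bV_k$, with $\bH_0=\bV_0$. We write $\pi_k$ and $P_k$ for the orthogonal projections onto $\bH_k$ and $\bV_k$. In this subsection, functions may be complex-valued, and constants depend only on $\bX,\bU,r,G$.

We will use Markov's inequality: a polynomial $q$ of degree at most $k$ on an interval $I$ satisfies $\max_I|q'|\le2k^2|I|^{-1}\max_I|q|$. By duality, this also holds for polynomials with values in a normed space.

\begin{lemma}\label{lem:poly}
In both cases (U) and (C),
\begin{align}
\|q\|_\infty^2&\le C(k+1)^\beta\|q\|_\nu^2&&\text{for }q\in\bV_k,\label{eq:nik}\\
\|\pi_j\partial_iq\|_\nu&\le Ck(k-j)^2\|q\|_\nu&&\text{for }q\in\bH_k,\ 0\le j<k,\ i\in[1:n].\label{eq:der}
\end{align}
\end{lemma}

\begin{proof}
In case (C), rescale to $[-1,1]^n$. The normalized tensor Chebyshev polynomials $t_\alpha$ with $|\alpha|=k$ form an orthonormal basis of $\bH_k$ and are bounded by $2^{n/2}$. This gives \eqref{eq:nik} with the factor $2^n\dim\bV_k$. Recall that $T_l'=2l(T_{l-1}+T_{l-3}+\cdots)$, where a term $T_0$ is halved. Thus $\pi_j\partial_it_\alpha$ is zero or a multiple of $t_{\alpha-(k-j)e_i}$ with a coefficient of size at most $2k$. Different $\alpha$ have orthogonal images, which proves \eqref{eq:der}.

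In case (U), let $k\ge1$ and let $|q|$ attain its maximum over $\bX$ at $x^*$. Markov's inequality on segments starting at $x^*$ shows that $|q|\ge\|q\|_\infty/2$ on $x^*+(4k^2)^{-1}(\bX-x^*)$. This set has measure $(4k^2)^{-n}$, and \eqref{eq:nik} follows.

For \eqref{eq:der}, fix $v\in\bX$ and put $q_\tau(x)=q(v+\tau(x-v))$ for $\tau\in I=[1-\frac1{2k},1]$. Convexity and a change of variables give $\|q_\tau\|_\nu\le2^{n/2}\|q\|_\nu$. In the expansion of $q_\tau$ in powers of $\tau$, the coefficient of $\tau^l$ lies in $\bV_l$, so $\pi_j$ annihilates it if $l<j$. Therefore $\pi_jq_\tau=\tau^jW(\tau)$ with an $\bH_j$-valued polynomial $W$ of degree at most $k-j$. Since $\tau^j\ge1/2$ on $I$, we have $\|W(\tau)\|_\nu\le2^{1+n/2}\|q\|_\nu$ there. Differentiating at $\tau=1$ and applying Markov's inequality to $W$ yields
\[
\big\|\pi_j\big((x-v)\cdot\nabla q\big)\big\|_\nu\le\big(j+4k(k-j)^2\big)2^{1+n/2}\|q\|_\nu .
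\]
Use this for $v=0$ and for a fixed positive multiple $v\in\bX$ of $e_i$, and subtract.
\end{proof}

The only requirement on the data points is the norm equivalence
\begin{equation}\label{eq:frame}
C_0^{-1}\|q\|_\nu^2\le\|q\|_d^2\le C_0\|q\|_\nu^2\qquad\forall\,q\in\bV_{2p},
\end{equation}
where $C_0$ is fixed by the next lemma. This condition does not involve the system.

\begin{lemma}\label{lem:sampling}
There is $C_0=C_0(n)\ge2$ such that \eqref{eq:frame} holds
\begin{enumerate}
\item[(i)] with probability at least $1-\delta$, $\delta\in(0,1)$, for $d\ge Cp^\beta\log(2p/\delta)$ independent samples from $\nu$;
\item[(ii)] in case (C), for some set of $d\le Cp^n$ points that depends only on $\bX$ and $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider real polynomials. We use two results on a $D$-dimensional space of functions in which $\|q\|_\infty^2\le K\|q\|_\nu^2$. By \cite[Theorem~1]{CDL13}, independent samples satisfy $\frac12\|q\|_\nu^2\le\|q\|_d^2\le\frac32\|q\|_\nu^2$ on the whole space, except with probability $2De^{-a_0d/K}$. By \cite[Theorem~1.1]{LT22}, there are $d\le a_1K$ points with $a_2\|q\|_\nu^2\le\|q\|_d^2\le a_3(K/D)\|q\|_\nu^2$ on the whole space. Here $a_0,\dots,a_3$ are positive absolute constants. Apply these results to $\bV_{2p}$, with $K$ from \eqref{eq:nik} for (i) and $K=2^nD$ for (ii).
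\end{proof}

We also need the Bernstein--Walsh--Siciak theorem \cite{Sic62,Lev06}. The convex body $\bX$ has a basis of complex neighborhoods $(D_t)_{t>0}$, the sublevel sets of its extremal function, such that every $F$ holomorphic on $D_t$ satisfies $\limsup_k(\inf_{q\in\bV_k}\|F-q\|_\infty)^{1/k}\le e^{-t}$. Fix $s>0$ with $D_{4s}\subset\Omega_{r/4}$. The uniform boundedness principle then gives
\begin{equation}\label{eq:bw}
\inf_{q\in\bV_k}\|F-q\|_\infty\le Ce^{-3sk}\sup_{\Omega_{r/4}}|F|,
\quad\text{hence}\quad
\|\pi_kF\|_\nu\le Ce^{-3sk}\sup_{\Omega_{r/4}}|F|,
\end{equation}
for all bounded holomorphic $F$ on $\Omega_{r/4}$.

In $L^2(\nu)$, differentiation on $\bV_p$ can have norm of order $p^2$. A Gronwall estimate in this norm would thus destroy the decay in \eqref{eq:bw}. Following the idea of analytic norms in the Cauchy--Kovalevskaya theorem, we work instead with
\[
\|F\|_s=\sum_{k\ge0}e^{sk}\|\pi_kF\|_\nu .
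\]
The next lemma shows that, in this norm, the generator costs only a factor $p$ and the empirical projection is bounded uniformly in $p$. Let $\bU_{\bC}\subset\bC^m$ be a fixed open ball centered at the origin that contains $\bU$.

\begin{lemma}\label{lem:norm}
Let Assumption~\ref{ass:an} and \eqref{eq:frame} hold. For $u\in\bU_{\bC}$ and continuous $F$ with $\|F\|_s<\infty$,
\[
\|F\|_{C^1(\bX)}\le C\|F\|_s,\qquad
\|\Pi F\|_s\le C\|F\|_s,\qquad
\|\calL^uF\|_s\le C\sum_{k\ge1}ke^{sk}\|\pi_kF\|_\nu .
\]
\end{lemma}

\begin{proof}
It suffices to treat $F=q\in\bH_k$. Indeed, the first estimate then shows that $\sum_k\pi_kF$ converges in $C^1(\bX)$, so all three estimates can be summed.

By Lemma~\ref{lem:poly}, $\|q\|_{C^1(\bX)}\le C(k+1)^{4+\beta/2}\|q\|_\nu\le Ce^{sk}\|q\|_\nu$. This is the first estimate.

If $k\le p$, then $\Pi q=q$. If $k>p$, then \eqref{eq:frame} and orthogonality of $\Pi$ give
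\[
\|\Pi q\|_s\le Ce^{sp}\|\Pi q\|_\nu\le Ce^{sp}\|\Pi q\|_d\le Ce^{sp}\|q\|_d .
\]
For $p<k\le2p$, we have $\|q\|_d\le C\|q\|_\nu$ by \eqref{eq:frame}. For $k>2p$, we have $e^{sp}\le e^{sk/2}$ and $\|q\|_d\le\|q\|_\infty\le Ce^{sk/2}\|q\|_\nu$. This proves the second estimate.

Let $g$ be a component of $g^u$. For $j\le k$, we use $\|\pi_j(gq)\|_\nu\le C\|q\|_\nu$. For $j>k$, we have $\pi_j(gq)=\pi_j((g-\tilde g)q)$ for every $\tilde g\in\bV_{j-k-1}$, so \eqref{eq:bw} gives $\|\pi_j(gq)\|_\nu\le Ce^{-3s(j-k)}\|q\|_\nu$. Summation over $j$ yields $\|gq\|_s\le Ce^{sk}\|q\|_\nu$. Hence multiplication by $g$ is bounded in $\|\cdot\|_s$. Finally, \eqref{eq:der} implies
\[
\|\partial_iq\|_s\le Cke^{sk}\|q\|_\nu\sum_{j<k}(k-j)^2e^{-s(k-j)}\le Cke^{sk}\|q\|_\nu ,
\]
and the third estimate follows.
\end{proof}

\begin{proposition}\label{prop:error}
Let Assumption~\ref{ass:an} hold. There are $\Delta t_0,C>0$, depending only on $\bX,\bU,r,G$, such that for all $\Delta t\in(0,\Delta t_0]$, all $p\ge1$ and all data points satisfying \eqref{eq:frame},
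\begin{align*}
\|f(x,u)-f^\eps(x,u)\|&\le Ce^{-sp/2}(\|x\|+\|u\|),\\
\|f^\eps(x,u)-f^\eps(y,u)\|&\le C\|x-y\|
\end{align*}
hold for all $x,y\in\bX$ and $u\in\bU$.
\end{proposition}

\begin{proof}
Let $u\in\bU_{\bC}$. By \eqref{eq:A} and Lemma~\ref{lem:norm}, there is a constant $C_*>0$ with
\begin{equation}\label{eq:Abound}
\|A^uq\|_s\le C_*p\|q\|_s\qquad\forall\,q\in\bV_p .
\end{equation}
Since $g^u$ is uniformly bounded on $\Omega_r$, there is $t_0>0$ such that the solutions of $\dot z=g^u(z)$ starting in $\Omega_{r/2}$ remain in $\Omega_{3r/4}$ on $[0,t_0]$. Let $\varphi_t(z)$ be the $j$-th component of the solution starting at $z$. It is holomorphic in $(z,u)$ and satisfies $\partial_t\varphi_t=\calL^u\varphi_t$. By Cauchy's estimate, $\varphi_t$, $\calL^u\varphi_t$ and $\calL^0\varphi_t$ are uniformly bounded on $\Omega_{r/4}$. For $v\in\{0,u\}$, the bound \eqref{eq:bw} and Lemma~\ref{lem:norm} thus give
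\[
\|(I-P_p)\calL^v\varphi_t\|_s+\|\calL^v(I-P_p)\varphi_t\|_s\le C\sum_{k>p}ke^{-2sk}\le Ce^{-sp}.
\]
As $\Pi$ is bounded and fixes $\bV_p$, the function
\[
Z_t^v:=\Pi\calL^vP_p\varphi_t-\calL^v\varphi_t=(\Pi-I)(I-P_p)\calL^v\varphi_t-\Pi\calL^v(I-P_p)\varphi_t
\]
satisfies $\|Z_t^v\|_s\le Ce^{-sp}$. Moreover, $g_0(0)=0$ implies $(\Pi\calL^0P_p\varphi_t)(0)=Z_t^0(0)$. Hence $E_t=e^{tA^u}x_j-P_p\varphi_t\in\bV_p$ solves
\[
\partial_tE_t=A^uE_t+Z_t^u+(I-P_p)\calL^u\varphi_t-\Big(1-\sum_iu_i\Big)Z_t^0(0),\qquad E_0=0 .
\]
The inhomogeneity has norm at most $Ce^{-sp}$. By \eqref{eq:Abound} and variation of constants, $\|E_t\|_s\le Cte^{(C_*t-s)p}$.

Set $\Delta t_0=\min\{t_0,s/(2C_*)\}$. We add the tail $\|(I-P_p)\varphi_{\Delta t}\|_s\le Ce^{-2sp}$ and use the first estimate of Lemma~\ref{lem:norm} to obtain
\begin{equation}\label{eq:C1}
\|f^\eps(\cdot,u)-f(\cdot,u)\|_{C^1(\bX)}\le Ce^{-sp/2}\qquad\forall\,u\in\bU_{\bC}.
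\end{equation}
Since $\bX$ is convex and the derivative of $f(\cdot,u)$ is uniformly bounded, the Lipschitz estimate follows.

Finally, $(A^0q)(0)=0$ for all $q\in\bV_p$, so $f^\eps(0,0)=0=f(0,0)$. The Schwarz lemma for the holomorphic map $u\mapsto f^\eps(0,u)-f(0,u)$ on $\bU_{\bC}$ bounds it by $Ce^{-sp/2}\|u\|$. Integrating the derivative bound in \eqref{eq:C1} along the segment from $0$ to $x$ completes the proof.
\end{proof}

The set $\bX$ need not be forward invariant, and $\Delta t_0$ does not depend on $p$ or $d$. Some restriction on $\Delta t$ is necessary under Assumption~\ref{ass:an} alone, because solutions of $\dot x=x^2+u$ may blow up within one period.

\subsection{Problem statement}

As in \cite{BGW14}, we require cost controllability only near the origin. The cost of a trajectory $x_{k+1}=f(x_k,u_k)$ with $u_k\in\bU$ is $\sum_{k\ge0}\ell(x_k,u_k)$.

\begin{assumption}[Local cost controllability]\label{ass:cc}
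There are $\gamma\ge1$ and $\rho\in(0,1]$ with $\calB_{(\sqrt\gamma+2)\rho}\subset\bX$ such that, from every $x\in\calB_\rho$, the plant has a trajectory of cost at most $\gamma|x|_Q^2$.
\end{assumption}

These trajectories remain in $\calB_{\sqrt\gamma\rho}$. The inclusion can be achieved by decreasing $\rho$, and the assumption holds if the linearization of $f$ at $(0,0)$ is stabilizable.

For $\eta\in(0,\rho]$, let $V^\eta(x)$ be the infimal cost of plant trajectories that start at $x$ and lie in $\bX\ominus\calB_{2\eta}$. If it is finite, it is attained, by compactness of $\bU^{\mathbb N_0}$ and Fatou's lemma. The set to be stabilized is
\[
S(c,\eta)=\{x:V^\eta(x)\le c\},\qquad c\ge1 .
\]
It is a neighborhood of the origin and is defined by the plant alone. Every state that can be steered asymptotically to the origin within $\operatorname{int}(\bX)$ belongs to one of these sets, since its trajectory enters $\calB_\rho$ after finitely many steps.

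\begin{definition}\label{def:spec}
Let $\theta\in(0,1]$ and $\Gamma_c=\max\{6\gamma,2c/\rho^2\}$. Algorithm~\ref{alg:mpc} meets the specification $(c,\eta,\theta)$ if, for every $x(0)\in S(c,\eta)$ and every choice of minimizers, Step~(2) is always feasible and the states $x(k)$ and inputs $u(k)$ of the plant satisfy
\begin{gather}
x(k)\in\bX,\qquad|x(k)|_Q^2\le\Gamma_c\Big(1-\frac3{4\Gamma_c}\Big)^k|x(0)|_Q^2\qquad\forall\,k\in\mathbb N_0,\label{eq:exp}\\
\sum_{k\ge0}\ell(x(k),u(k))\le(1+\theta)V^\eta(x(0)).\label{eq:perf}
\end{gather}
\end{definition}

We ask how many samples are needed to meet a given specification. The answer will be expressed in terms of
\[
\Lambda=c+\log\frac1{\eta\theta}\ \ge1 .
\]

\section{Exponential stability of surrogate-based MPC}\label{sec:stab}

We now show that a model error of size $e^{-C\Lambda}$ suffices. The exponent has to be linear in $c$ in order to match the lower bound. The argument combines the counting of steps outside $\calB_\rho$ from \cite{BGW14}, relaxed dynamic programming \cite{GR08}, and a truncation of the prediction at a time independent of $N$, as in \cite{MWPNG26}.

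Until Theorem~\ref{thm:main}, we use only Assumption~\ref{ass:cc}, continuity of $f$ and $f^\eps$, and the bounds
\begin{equation}\label{eq:hyp}
|f(x,u)-f^\eps(x,u)|_Q\le\eps\sqrt{\ell(x,u)},\qquad
|f^\eps(x,u)-f^\eps(y,u)|_Q\le L|x-y|_Q
\end{equation}
for $x,y\in\bX$ and $u\in\bU$, where $L\ge2$. Let $(x_k)$ be a plant trajectory in $\bX$ of cost at most $a^2$, and let $(z_k)$ be the surrogate trajectory with the same initial value and controls. If $z_k\in\bX$, then $|z_{k+1}-x_{k+1}|_Q\le L|z_k-x_k|_Q+\eps a$. Thus
\begin{equation}\label{eq:dev}
|z_k-x_k|_Q\le\eps L^ka\qquad\text{whenever }z_0,\dots,z_{k-1}\in\bX .
\end{equation}
First, we transfer local cost controllability to the surrogate. Put $\Gamma=6\gamma$ and $k_0=\lceil16\gamma\rceil$.

\begin{lemma}\label{lem:cc}
Let $\eps L^{k_0}\sqrt\gamma\le1/4$. From every $x\in\calB_\rho$, the surrogate has an infinite trajectory in $\bX\ominus\calB_\rho$ of cost at most $\Gamma|x|_Q^2$.
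\end{lemma}

\begin{proof}
The trajectory of Assumption~\ref{ass:cc} satisfies $|x_k|_Q\le|x|_Q/4$ for some $k\in[1:k_0]$. By induction and \eqref{eq:dev}, we have $|z_j-x_j|_Q\le|x|_Q/4$ and $z_j\in\calB_{(\sqrt\gamma+1)\rho}\subset\bX\ominus\calB_\rho$ for $j\le k$. Hence $|z_k|_Q\le|x|_Q/2$, and the first $k$ surrogate steps cost at most $(2\gamma+k_0/8)|x|_Q^2\le\frac{33}8\gamma|x|_Q^2$. Repeating the construction from $z_k$ gives a total cost of at most $\frac43\cdot\frac{33}8\gamma|x|_Q^2\le\Gamma|x|_Q^2$.
\end{proof}

Next, we show that optimal trajectories decay geometrically after $O(c)$ steps. Let $D_0=\max\{\sqrt\Gamma,\max_{x\in\bX}|x|_Q/\rho\}$.

\begin{lemma}\label{lem:decay}
Let $\eps$ be as in Lemma~\ref{lem:cc} and $\eta\in(0,\rho]$. Let $(y_k,v_k)$ be optimal for $V_N^\eps(x)$, where $x\in\bX$ and $N>2c/\rho^2$, or for $V^\eta(x)$, in which case we set $N=\infty$. If the optimal value is at most $2c$, then $|y_k|_Q\le D_0|x|_Q$ for $k<N$, and
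\[
|y_k|_Q^2\le\Gamma(1-1/\Gamma)^{k-2c/\rho^2}\min\{|x|_Q,\rho\}^2\qquad\text{for }2c/\rho^2\le k<N .
\]
\end{lemma}

\begin{proof}
Let $J_k=\sum_{k\le j<N}\ell(y_j,v_j)$. If $y_k\in\calB_\rho$, the tail can be replaced by the trajectory of Lemma~\ref{lem:cc} or of Assumption~\ref{ass:cc}, respectively, without violating the constraints. Optimality then gives $J_k\le\Gamma|y_k|_Q^2$. With $k=0$, this proves the first claim for $x\in\calB_\rho$. For $x\notin\calB_\rho$, that claim follows from $y_k\in\bX$.

There is a first index $k_1\le2c/\rho^2$ with $y_{k_1}\in\calB_\rho$, and $J_{k_1}\le\Gamma\min\{|x|_Q,\rho\}^2$. For $k\ge k_1$, we have $J_k\le\Gamma\rho^2$, so $J_k\le\Gamma|y_k|_Q^2$ also holds if $y_k\notin\calB_\rho$. Therefore $J_{k+1}\le J_k-|y_k|_Q^2\le(1-1/\Gamma)J_k$ for $k_1\le k<N$. Since $|y_k|_Q^2\le J_k$, the second claim follows.
\end{proof}

\begin{proposition}\label{prop:stab}
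Let Assumption~\ref{ass:cc} and \eqref{eq:hyp} hold. There is $C_1$, depending only on $\gamma,\rho,L,D_0$, such that for all $c\ge1$, $\eta\in(0,\rho]$ and $\theta\in(0,1]$, Algorithm~\ref{alg:mpc} meets the specification $(c,\eta,\theta)$ whenever $\eps\le e^{-C_1\Lambda}$ and $N\ge C_1\Lambda$.
\end{proposition}

\begin{proof}
Set $K=\lceil2c/\rho^2+\Gamma\log(32\Gamma^2/\theta)\rceil$ and $\tau=\eps L^K$. Since $K\le C\Lambda$, a sufficiently large $C_1$ ensures $N>K$, the hypothesis of Lemma~\ref{lem:cc}, and
\begin{equation}\label{eq:tau}
\tau\sqrt{2c}\le2^{-K}\eta,\qquad\big(K(2D_0+1)+2\Gamma\big)\tau\le\theta/8 .
\end{equation}

\emph{Step 1: a cost estimate.} Let $(y_k,v_k)$ be as in Lemma~\ref{lem:decay}, let $i\in\{0,1\}$, and let $|x|_Q\le a\le\sqrt{2c}$. Suppose that $z_i,\dots,z_K$ is a surrogate trajectory driven by $v_i,\dots,v_{K-1}$ with $|z_k-y_k|_Q\le\tau a$. By the choice of $K$,
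\[
|y_K|_Q^2\le\frac{\theta}{32\Gamma}\min\{|x|_Q,\rho\}^2 .
\]
As $\tau a\le\rho/2$, we get $z_K\in\calB_\rho$. We append the trajectory of Lemma~\ref{lem:cc}. It lies in every $\bX_k$ and costs at most $\Gamma|z_K|_Q^2\le(\theta/16+2\Gamma\tau)a^2$. For $i\le k<K$, we have $|z_k|_Q^2\le|y_k|_Q^2+(2D_0+1)\tau a^2$. By \eqref{eq:tau}, the resulting infinite surrogate trajectory costs at most
\begin{equation}\label{eq:cand}
\sum_{k=i}^{K-1}\ell(y_k,v_k)+\frac\theta4a^2 .
\end{equation}

\emph{Step 2: initial feasibility.} Let $x\in S(c,\eta)$, let $(y_k,v_k)$ be optimal for $V^\eta(x)$, and take $i=0$, $z_0=x$ and $a^2=V^\eta(x)$. By induction, \eqref{eq:dev} and \eqref{eq:tau} give $|z_k-y_k|_Q\le\tau a\le\eta$ and $z_k\in\bX\ominus\calB_\eta\subset\bX_k$ for $k\le K$. The trajectory of Step~1 is thus admissible, and
\begin{equation}\label{eq:init}
V_N^\eps(x)\le(1+\theta/4)V^\eta(x)\le2c .
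\end{equation}

\emph{Step 3: recursive feasibility and decrease.} Let $x\in\bX$ with $V_N^\eps(x)\le2c$, and let $(y_k,v_k)$ be any minimizer in Step~(2) of the algorithm. Take $i=1$, $z_1=f(x,v_0)$ and $a^2=\ell(x,v_0)$. By \eqref{eq:hyp}, \eqref{eq:tau} and induction over $k\in[1:K]$,
\[
|z_k-y_k|_Q\le L^{k-1}\eps a\le\tau a\le2^{-k}\eta\qquad\text{and}\qquad z_k\in\bX_{k-1}.
\]
Here the inclusion follows from $y_k\in\bX_k$ and $(1-2^{1-k})+2^{-k}=1-2^{-k}$. So the successor state $z_1$ lies in $\bX_0=\bX$, and the trajectory of Step~1 is admissible for it. Now \eqref{eq:cand} yields
\begin{equation}\label{eq:lyap}
V_N^\eps(f(x,v_0))\le V_N^\eps(x)-(1-\theta/4)\,\ell(x,v_0).
\end{equation}

\emph{Step 4: conclusion.} The set $\{x\in\bX:V_N^\eps(x)\le2c\}$ contains $S(c,\eta)$ and is invariant under the closed loop. On this set, $|x|_Q^2\le V_N^\eps(x)\le\Gamma_c|x|_Q^2$. The upper bound follows from Lemma~\ref{lem:cc} inside $\calB_\rho$ and from $V_N^\eps\le2c$ outside. Together with \eqref{eq:lyap}, this proves \eqref{eq:exp}. Summing \eqref{eq:lyap} and using \eqref{eq:init} proves \eqref{eq:perf}, because $(1+\theta/4)/(1-\theta/4)\le1+\theta$.
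\end{proof}

We can now state the main result.

\begin{theorem}[Exponential stability of EDMD-based MPC]\label{thm:main}
Let $\bX$ be convex and compact, let Assumption~\ref{ass:an} hold, let $\Delta t\in(0,\Delta t_0]$ with $\Delta t_0$ from Proposition~\ref{prop:error}, and let Assumption~\ref{ass:cc} hold. There is a constant $C_2\ge1$, depending only on $\bX,\bU,Q,R,r,G,\gamma,\rho$, with the following property.

Let $c\ge1$, $\eta\in(0,\rho]$, $\theta\in(0,1]$ and $\Lambda=c+\log\frac1{\eta\theta}$. If $p\ge C_2\Lambda$ and the data points satisfy \eqref{eq:frame}, then Algorithm~\ref{alg:mpc} with the surrogate \eqref{eq:surrogate} meets the specification $(c,\eta,\theta)$ for every horizon $N\ge C_2\Lambda$. For $p=\lceil C_2\Lambda\rceil$, this is the case
\begin{enumerate}
\item[(a)] on a box, for a set of $d\le C\Lambda^n$ points that depends only on $\bX$ and $p$;
\item[(b)] on a box, with probability at least $1-\delta$, for $d\ge C\Lambda^n\log(2\Lambda/\delta)$ independent Chebyshev samples;
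\item[(c)] on every such $\bX$, with probability at least $1-\delta$, for $d\ge C\Lambda^{2n}\log(2\Lambda/\delta)$ independent uniform samples.
\end{enumerate}
Here $\delta\in(0,1)$, and $C$ depends on the same quantities as $C_2$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:error} and equivalence of norms, \eqref{eq:hyp} holds with $\eps=Ce^{-sp/2}$ and with $L$ independent of $p$ and of the data. Since $\Lambda\ge1$, we can choose $C_2\ge\max\{C_1,1\}$ such that $p\ge C_2\Lambda$ implies $\eps\le e^{-C_1\Lambda}$. Proposition~\ref{prop:stab} gives the first assertion, and Lemma~\ref{lem:sampling} gives (a)--(c).
\end{proof}

The margin and the suboptimality enter only logarithmically. Even for $\eta=\rho e^{-c}$ and $\theta=e^{-c}$, the number of points in (a) is $O(c^n)$. In contrast to \cite[Theorem~10]{BGSW25}, nothing is assumed about the optimal predictions of the surrogate.

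The two ingredients can also be used separately. Proposition~\ref{prop:stab} needs neither analyticity, nor convexity, nor a small sampling period. It therefore applies in the invariant setting of \cite{BGSW25}, where bounds of the form \eqref{eq:hyp} are derived. On the other hand, our sufficient horizon may exceed the shortest one with a positive suboptimality index $\alpha_N$, which is the condition used in \cite{BGSW25,SWSBM26}. For such horizons, Proposition~\ref{prop:error} verifies on $\bX$ the hypotheses on the surrogate in \cite[Assumptions~1 and~2]{SWSBM26}.

\section{An example with a matching lower bound}\label{sec:lower}

This section shows that the order $c^n$ in Theorem~\ref{thm:main}(a) cannot be reduced by using another estimator or another controller. Let $\bX=[-1,1]^n$, $\bU=[-1,1]^2$, $Q=I$, $R=I$ and $\Delta t\in(0,1/8]$. Let $\mathcal P$ be the class of systems with entire vector fields that satisfy Assumptions~\ref{ass:an} and~\ref{ass:cc} with
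\[
r=1,\qquad G=5,\qquad\gamma=\frac{65}{1-e^{-\Delta t/4}},\qquad\rho=\frac1{8(\sqrt\gamma+2)} .
\]

A \emph{learning controller with $d$ non-adaptive samples} selects $x^1,\dots,x^d\in\bX$ independently of the system, deterministically or at random, and receives the exact values of the vector fields there. It then chooses each input in $\bU$ as a measurable function of these data, of all closed-loop states measured so far, and of its own random variables. It may depend on $c$.

\begin{theorem}\label{thm:lower}
There are $c_0,c_1>0$, depending only on $n$ and $\Delta t$, such that the following holds for all $c\ge c_1$. For every learning controller with $d\le c_0c^n$ non-adaptive samples, there are a system in $\mathcal P$ and an initial state $\hat x\in S(c,\rho)$ for which the closed-loop solution is unbounded with probability at least $1/3$.
\end{theorem}

We place $\hat x$ so close to the boundary of the null-controllable set that the first input must use a weak actuator with the correct sign. Averaging over a Gaussian instance, which we use to hide this sign, is a standard technique of information-based complexity \cite{TWW88}.

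\begin{proof}
\emph{Step 1: the systems.} For $w\in[1/4,1/2]^n$ and a trigonometric polynomial $h$, consider
\begin{equation}\label{eq:hard}
\dot x_1=x_1+w_1u_1+h(x)u_2,\qquad\dot x_i=(x_1-w_1)x_i,\quad i\in[2:n].
\end{equation}
Solutions exist for all times. If $|x_1|\le1/8$, the input $u=(-2x_1/w_1,0)$ lies in $\bU$ and gives $x_1(t)=(2-e^t)x_1(0)$ on $[0,\Delta t]$. Since $x_1(t)-w_1\le-1/8$, every coordinate shrinks at least by the factor $e^{-\Delta t/8}$ in one period. Also $\ell(x,u)\le65\|x\|^2$. This feedback therefore has cost at most $\gamma\|x\|^2$, and Assumption~\ref{ass:cc} holds.

Let $\kappa$ be a large integer and $D=(2\kappa+1)^n$. Let $\phi(x)\in\R^D$ list the constant $1$ and the functions $\sqrt2\cos(8\pi\alpha\cdot x)$ and $\sqrt2\sin(8\pi\alpha\cdot x)$, with one $\alpha$ from each pair $\pm\alpha\in[-\kappa:\kappa]^n\setminus\{0\}$. These functions are orthonormal for the uniform distribution on $[1/4,1/2]^n$, and $\|\phi(x)\|^2=D$ on $\R^n$. Draw $w$ from that distribution and, independently, $\zeta\sim\mathcal N(0,I_D)$. Put
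\[
\tau=e^{-30n\kappa},\qquad h=\tau D^{-1/2}\zeta^\top\phi,\qquad b=|h(w)|,
\]
and
\[
\sigma=\Delta t/8,\qquad\hat x=w+(1-2\sigma)b\,e_1 .
\]
Since $h(w)/\tau$ is standard normal and $\mathbb E\|\zeta\|^2=D$, the event
\[
\mathcal E=\big\{\|\zeta\|\le10\sqrt D,\ b\ge\tau/100\big\}
\]
has probability at least $0.98$.

On $\mathcal E$, we have $|h|\le H:=10\tau\sqrt D$ and $|\partial_ih|\le8\pi\kappa H$ on $\R^n$, as well as $|h|\le\sqrt2He^{8\pi n\kappa}$ on $\Omega_1$. As $8\pi<30$, the system \eqref{eq:hard} belongs to $\mathcal P$ for large $\kappa$. Let $\lambda=\sqrt\tau$ and $\mathcal C=w+[-\lambda,\lambda]^n$. For all $\kappa$ beyond a threshold depending only on $n$ and $\Delta t$, we also have, on $\mathcal E$,
\begin{equation}\label{eq:scales}
\lambda<1/8,\qquad3H\le\sigma\lambda/2,\qquad|h(x)-h(w)|\le8\pi n\kappa H\lambda\le\sigma b\quad\forall\,x\in\mathcal C .
\end{equation}
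In Steps~2 and~3 we assume $\mathcal E$ and write $\xi=x_1-w_1$, so that
\[
\dot\xi=\xi+w_1(1+u_1)+h(x)u_2,\qquad\xi(0)=(1-2\sigma)b .
\]

\emph{Step 2: $\hat x$ has cost $O(\kappa)$.} Apply the constant input $u=(-1,-\operatorname{sign}h(w))$ and let $\chi=(1-\sigma)b-\xi$. Then $\chi(0)=\sigma b$, and $\dot\chi\ge\chi$ while $x\in\mathcal C$. During this time, $|\xi|\le\chi+b<2\chi/\sigma$, and $|\dot x_i|\le|\xi|\le2\dot\chi/\sigma$ for $i\ge2$. Thus all coordinates of $x-w$ are smaller than $2\chi/\sigma$ in modulus. The state therefore remains in $\mathcal C$ until $\chi=\sigma\lambda/2$, which takes time at most $\log(\lambda/(2b))=O(\kappa)$.

At that moment, $\xi\le-2H$ by \eqref{eq:scales}. Afterwards $\dot\xi\le\xi+H\le\xi/2$, and $|x_i|$ does not increase for $i\ge2$. Hence $x_1$ reaches $1/8$ after a further time of at most $2\log(1/H)=O(\kappa)$. Since $|\dot x_1|\le1$ for $x_1\in[0,3/4]$ and $\Delta t\le1/8$, we have $x_1\in[0,1/8]$ at the next sampling instant. There we switch to the feedback of Step~1.

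The whole trajectory lies in $[-3/4,3/4]^n\subset\bX\ominus\calB_{2\rho}$, and each step before the switch costs at most $n+2$. Consequently,
\begin{equation}\label{eq:costhard}
V^\rho(\hat x)\le C_3\kappa,\qquad C_3=C_3(n,\Delta t).
\end{equation}

\emph{Step 3: a wrong first input cannot be corrected.} Call the first input \emph{wrong} if $u_2h(w)\ge0$. Suppose that it is wrong, and let all later inputs be arbitrary. Note that $w_1(1+u_1)\ge0$. While $x\in\mathcal C$, we have $\dot\xi\ge\xi-\sigma b$ during the first period and $\dot\xi\ge\xi-(1+\sigma)b$ afterwards. If the state stays in $\mathcal C$ during the first period, then
\[
\xi(\Delta t)\ge\sigma b+(1-3\sigma)e^{\Delta t}b\ge(1+2\sigma)b,
\]
because $(1-3\sigma)(1+8\sigma)\ge1+\sigma$. In both phases it follows that $\dot\xi\ge\sigma\xi/2>0$, and so $|\dot x_i|\le\xi\le2\dot\xi/\sigma$ for $i\ge2$. Hence the state remains in $\mathcal C$ until $\xi$ reaches $\sigma\lambda/2\ge3H$, which happens in finite time. From then on $\dot\xi\ge\xi-H\ge\xi/2$, and $x_1(t)\to\infty$.

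\emph{Step 4: the first input is often wrong.} We may assume that the controller is defined on all data, by extending it arbitrarily. Let $P$ be the orthogonal projection of $\R^D$ onto the span of $\phi(x^1),\dots,\phi(x^d)$. The data and $\hat x$ are determined by the sample points, $w$, $P\zeta$ and $b$. Condition on the sample points, $w$, $P\zeta$ and the random variables of the controller. Then the first input is a function of $b$ alone, and $h(w)/\tau$ is normal with mean $\mu$ and variance $1-\omega$, where
\[
\mu=D^{-1/2}\zeta^\top P\phi(w),\qquad\omega=\|P\phi(w)\|^2/D .
\]
For each value of $b$, the input is wrong for at least one sign of $h(w)$. Suppose that $\omega\le1/2$. Let $\psi$ be the conditional density of $h(w)/\tau$ and $\Phi$ the standard normal distribution function. The conditional probability of a wrong input is then at least
\[
\int_0^\infty\min\{\psi(t),\psi(-t)\}\,\mathrm dt=\Phi\Big(-\frac{|\mu|}{\sqrt{1-\omega}}\Big)\ge\frac12-|\mu| .
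\]
For every value of $\omega$, this probability is therefore at least $\frac12-|\mu|-\omega$.

The sample points are independent of $(w,\zeta)$, and $\mathbb E\,\phi(w)\phi(w)^\top=I_D$. Hence $\mathbb E\mu^2=\mathbb E\omega=\mathbb E\operatorname{tr}(P)/D\le d/D$. If $d\le D/100$, the probability that $\mathcal E$ occurs and the first input is wrong is at least $0.5-0.1-0.01-0.02>1/3$. By Fubini's theorem, there is a fixed pair $(w,\zeta)\in\mathcal E$ for which the first input is wrong with probability at least $1/3$.

Finally, choose $\kappa=\lfloor c/C_3\rfloor$, which is large enough if $c\ge c_1$. Then $\hat x\in S(c,\rho)$ by \eqref{eq:costhard}, and $D\ge(c/C_3)^n$. In view of Step~3, the theorem holds with $c_0=C_3^{-n}/100$.
\end{proof}

For the class $\mathcal P$, the threshold $\Delta t_0$ depends only on $n$. Let $\Delta t\le\min\{\Delta t_0,1/8\}$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the least number of non-adaptive samples needed to steer each state in $S(c,\rho)$ to the origin, for each system in $\mathcal P$ and with probability at least $3/4$, is $\Theta(c^n)$ as $c\to\infty$. EDMD-based MPC attains this order with suitable points, and it attains it up to a factor $\log c$ with independent Chebyshev samples.

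\section{Conclusions}\label{sec:concl}

For analytic, locally cost controllable systems and sampling periods below a fixed threshold, the EDMD surrogate of \cite{BGSW25} yields exponentially stabilizing and nearly optimal MPC without an invariant dictionary. On a box, the states of optimal cost at most $c$ can be stabilized from $O(c^n)$ samples, and this order is optimal among all controllers with non-adaptive sample points. The constants depend on the dimension and have not been optimized. As in \cite{BGSW25}, the samples are exact and the optimal control problems are solved globally. Noisy data and adaptively chosen sample points are not covered.

\end{document}
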